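# When Label Alignment Stops Error Accumulation under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Label alignment is the tendency of labels to lie near the span of the top singular vectors of the data. We determine how much of it is needed to keep a classifier accurate along an arbitrarily long sequence of unlabeled domains. Let the labels be $\pm1$ and the features lie in the unit ball. Suppose that in every domain all but $\epsilon$ of the label energy lies on singular vectors with second-moment eigenvalue at least $\tau\le1/6$, and that $\mathbb E[YX]$ moves by at most $\rho>0$ per step. The domains are otherwise arbitrary. With unlimited data and known parameters, the minimax error over all horizons is exactly $(\tau-\sqrt{\tau^2-4\tau\epsilon})/4$ if $\rho^2+4\tau\epsilon<\tau^2$, and $1/2$ otherwise. Self-training with a label alignment regularizer and partially sharpened pseudo-labels approaches this value, while hard pseudo-labels can fail. We extend the result to finite horizons and to constraints at several spectral levels. The upper bound extends to features with $p>2$ bounded directional moments, where it is matched after a slight relaxation of the moment bound. For bounded features at a fixed relative distance below the threshold, $O(\tau^{-2}\log(T/\tau))$ samples in each of $T$ domains suffice. This order is necessary for long horizons when $\rho=\tau/2$.

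## 1 Introduction

In unsupervised domain adaptation, a model trained on a labeled source domain must predict on a target domain that has no labels. Deployed models face this problem repeatedly: sensors age, populations change, and each month brings a new unlabeled domain. A common response is to retrain the model on its own predictions. The danger is that its mistakes are passed on and grow.

Most guarantees reflect this danger. The classical bound of Ben-David et al. (2010) needs one classifier that is good on both source and target, and none may exist after a long drift. For gradual self-training over $T$ domains, the bound of Kumar et al. (2020) is exponential in $T$ and that of Wang et al. (2022) is linear in $T$. Bounds that do not grow with $T$ are known under further structure, such as Gaussian or expanding classes (Saberi et al., 2024).

Imani et al. (2024) proposed to base adaptation on the *label alignment property* (LAP) in place of a shared classifier. They penalize the weights along the bottom singular vectors of the target data. Their analysis locates the solution in the top singular subspace and characterizes when it is parallel to the best target predictor. It leaves open what error label alignment can guarantee, and how much alignment is needed.

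In this work we answer both questions in a model where consecutive domains are related only through the vector $\mathbb E[YX]$. Supports may be disjoint, covariances and class proportions may jump, and the last domain may reverse every label of the first. For bounded features there is a sharp transition. With enough alignment, the error stops growing at an explicit level, however long the drift lasts. With any less, there are sequences on which no method beats a coin flip.

The mechanism combines two inequalities. Alignment makes the squared loss of the regularized predictor *quadratic* in our error about $\mathbb E[YX]$. Discreteness of the labels lets us re-estimate $\mathbb E[YX]$ from unlabeled data with an error no larger than that loss. Over a certain range, one round of self-training therefore reduces the error. Our lower bound shows that for bounded features no other method can correct a wider range.

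Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the minimax results. Section 5 discusses earlier work, and Section 6 treats finite samples.

## 2 Background: Label Alignment

### 2.1 Domains and Notations

A *domain* is a distribution $P$ of $(X,Y)\in\mathbb R^d\times\{\pm1\}$. The dimension is arbitrary and appears in none of our bounds. Write
$$S=\mathbb E[XX^\top]=\sum_i\lambda_iv_iv_i^\top,\qquad m=\mathbb E[YX].$$
Let $S\vee\theta$ be the matrix with eigenvectors $v_i$ and eigenvalues $\max(\lambda_i,\theta)$.

We fix $p\in(2,\infty]$ and scale the features so that
$$\|u^\top X\|_{L^p}\le1\quad\text{for every unit vector }u.\tag{1}$$
For $p=\infty$ this says $\|X\|\le1$. Let $q=p/(p-1)$ and $\alpha=2/q\in(1,2]$. Bounded features correspond to $q=1$ and $\alpha=2$.

### 2.2 Label Alignment

For $\lambda_i>0$, the functions $v_i^\top X/\sqrt{\lambda_i}$ are the left singular vectors of the domain, and the label has coefficients $y_i=v_i^\top m/\sqrt{\lambda_i}$ on them. The *misalignment at level $\tau$* is
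$$e(\tau)=1-\sum_{i:\lambda_i\ge\tau}y_i^2 .$$
A domain is *$(\tau,\epsilon)$-aligned* if $e(\tau)\le\epsilon$. This differs from the definition of Imani et al. (2024) in two ways. We cut the spectrum at an eigenvalue rather than at a rank. We also count label energy outside the span of the features as misaligned.

A *profile* is a list of pairs $(\tau_j,\epsilon_j)$ with $0<\tau_1<\dots<\tau_J\le1$ and $0\le\epsilon_1<\dots<\epsilon_J<1$. Given a profile and $\rho>0$, a sequence $P_0,\dots,P_T$ is *admissible* if every domain satisfies (1), every domain is $(\tau_j,\epsilon_j)$-aligned for all $j$, and
$$\|m_t-m_{t-1}\|\le\rho\quad\text{for all }t.\tag{2}$$
For bounded features, (2) is implied by $W_1(P_{t-1},P_t)\le\rho$, where the Wasserstein distance $W_1$ uses the cost $\|x-x'\|+|y-y'|$.

A learner knows the profile, $\rho$ and $p$. It receives $P_0$ and the feature distributions of $P_1,\dots,P_T$, and outputs a possibly randomized classifier. Let $R_T$ be the minimax classification error on $P_T$ over admissible sequences, and let $R_\infty=\sup_TR_T$.

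### 2.3 The Regression Objective without Labels

The squared loss
$$L(w)=\mathbb E(Y-w^\top X)^2=1-2w^\top m+w^\top Sw$$
depends on the labels only through $m$. We add the label alignment regularizer
$$\Omega_\theta(w)=\sum_i(\theta-\lambda_i)_+(v_i^\top w)^2 .$$
It leaves the top singular directions free and replaces $S$ by $S\vee\theta$. We call $\theta$ the *floor*. Completing the square gives
$$L(w)+\Omega_\theta(w)=\bar e(\theta)+\big\|(S\vee\theta)^{-1/2}\big((S\vee\theta)w-m\big)\big\|^2,\tag{3}$$
where
$$\bar e(\theta)=1-\sum_iy_i^2\min(1,\lambda_i/\theta)=\frac1\theta\int_0^\theta e(\lambda)\,d\lambda\le e(\theta).$$
Since $\Omega_\theta\ge0$ and $S\vee\theta\succeq\theta I$, we obtain the first inequality.

**Lemma 1.** *For any vector $\hat m$, the weights $w=(S\vee\theta)^{-1}\hat m$ satisfy $L(w)\le\bar e(\theta)+\|\hat m-m\|^2/\theta$.*

## 3 Label Alignment for Self-Training

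The second inequality turns a predictor back into an estimate of $m$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and define the pseudo-label
$$\psi(v)=\operatorname{clip}(\alpha v).$$
Bernoulli's inequality gives $1-\psi(v)\le(1-\alpha v)_+\le|1-v|^\alpha$. By symmetry,
$$|y-\psi(v)|^q\le(y-v)^2\qquad\text{for all }y\in\{\pm1\},\ v\in\mathbb R.\tag{4}$$
Hölder's inequality and (1) give $\|\mathbb E[gX]\|\le\|g\|_{L^q}$ for every random variable $g$. Taking $g=Y-\psi(w^\top X)$ proves the following.

**Lemma 2.** *For any $w$, we have $\big\|\mathbb E[\psi(w^\top X)X]-m\big\|\le L(w)^{1/q}$.*

To classify $x$, we predict $+1$ with probability $(1+\operatorname{clip}(2w^\top x))/2$. By (4) with $q=1$, this rule has error at most $L(w)/2$. The deterministic rule $\operatorname{sign}(w^\top x)$ has error at most $L(w)$.

> **Algorithm 1: Aligned Self-Training**
>
> Get the floor $\theta$ and the number of rounds $r$. Set $\hat m\leftarrow m_0$.
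>
> For $t=1,\dots,T$:
> 1. Repeat $r$ times: set $w\leftarrow(S_t\vee\theta)^{-1}\hat m$, then $\hat m\leftarrow\mathbb E_t[\psi(w^\top X)X]$.
> 2. Classify domain $t$ with $w_t=(S_t\vee\theta)^{-1}\hat m$.

The algorithm carries one vector from each domain to the next. If $\|\hat m-m_t\|\le x$ before a round, then after it
$$\|\hat m-m_t\|\le\big(\bar e_t(\theta)+x^2/\theta\big)^{1/q}.\tag{5}$$

## 4 Label Alignment as Error Correction

We first treat one spectral level and bounded features, and then general profiles. The proofs are in Appendix A.

### 4.1 One Level and Bounded Features

With $\theta=\tau$ and $q=1$, the bound (5) becomes $x\mapsto\epsilon+x^2/\tau$. If $\epsilon<\tau/4$, this map has two fixed points,
$$a_\pm=\frac{\tau\pm\sqrt{\tau^2-4\tau\epsilon}}2,$$
and it moves every point between them towards $a_-$. A new domain adds at most $\rho$ to the error. The error therefore cannot cross this interval if $\rho<a_+-a_-$. This condition is also necessary.

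**Theorem 3.** *Let $p=\infty$, and let the profile be one pair $(\tau,\epsilon)$ with $\tau\le1/6$. Then*
$$R_\infty=\begin{cases}a_-/2&\text{if }\rho^2+4\tau\epsilon<\tau^2,\\[2pt]1/2&\text{otherwise.}\end{cases}$$
*In the first case, for every $\eta>0$ there is an $r$, independent of $T$, such that Algorithm 1 with $\theta=\tau$ has error at most $a_-/2+\eta$ on every domain.*

*If (2) is replaced by $W_1(P_{t-1},P_t)\le\rho$, then $R_\infty$ is still $a_-/2$ in the first case, and still $1/2$ when $\epsilon\ge\tau/4$.*

Since $\epsilon\le a_-\le2\epsilon$, unlimited drift below the threshold costs an error of at most $\epsilon$. No shared classifier is needed. For example, let $Y$ be a fair sign and $X=Yu_t$, where the unit vector $u_t$ slowly makes half a turn. The first and last domains then have the same features and opposite labels.

It matters that the labels align with the *top* singular vectors. An exact linear fit with bounded weights, which implies a hard margin, does not prevent error $1/2$ (see the end of Appendix B). The amount of sharpening matters too.

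**Proposition 4.** *Let $p=\infty$, $\tau\le10^{-3}$, $\epsilon=\tau/10$ and $\rho>0$. Run Algorithm 1 with $\theta=\tau$ and any $r\ge1$, but use $\operatorname{sign}$ for pseudo-labels and predictions. There is an admissible sequence on which its final error is $1/2$.*

### 4.2 Generalized Setting

Set $\tau_0=0$. For a profile, define
$$H(a)=\sum_{j=1}^J(\tau_j-\tau_{j-1})(a-\epsilon_j)_+,\qquad A(x)=\max\{a\in[0,1]:H(a)\le x^2\}.$$
The function $A$ is continuous and nondecreasing. With a suitable floor, $A(x)$ bounds the loss in Lemma 1 when $\|\hat m-m\|\le x$. The error levels that a round is not guaranteed to reduce form the closed set
$$\mathcal D=\{x\ge0:x\le A(x)^{1/q}\}=\{x\in[0,1]:H(x^q)\le x^2\},$$
which contains $0$ and $1$. Let $D_t$ be the farthest point of $\mathcal D$ that can be reached in $t$ steps of length at most $\rho$ within $\mathcal D$:
$$D_0=0,\qquad D_t=\max\big(\mathcal D\cap[0,D_{t-1}+\rho]\big).$$

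For the lower bounds we assume $\kappa:=6\sum_j\tau_j\le1$. Let $R_T^+$ be the minimax error when the right side of (1) is relaxed to $(1+\kappa^{p/2})^{1/p}$. For $p=\infty$ there is no relaxation, and $R_T^+=R_T$.

**Theorem 5.** *For every profile, $p\in(2,\infty]$ and $T$,*
$$R_T\le\tfrac12A(D_T).$$
*If $\kappa\le1$, then $R_T^+\ge\frac12\min\{A(D_T),\frac12\}$. In particular, for $p=\infty$ and $\kappa\le1$, we have $R_T=A(D_T)/2$ whenever this value is at most $1/4$.*

The case $T=1$ is ordinary unsupervised domain adaptation. In the setting of Theorem 3, the error is $a_-/2$ if $\epsilon<\tau/4$ and $a_-<\rho<a_+$. Otherwise it is $(\epsilon+\rho^2/\tau)/2$, provided that this is at most $1/4$.

Call a component of $[0,1]\setminus\mathcal D$ a *barrier* if it is longer than $\rho$.

**Theorem 6.** *If a barrier exists and the first one starts at $x_*$, then $R_T\le x_*^q/2$ for all $T$. If also $\kappa\le1$, then $R_T^+\ge x_*^q/2$ for all large $T$.*

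*If no barrier exists and $\kappa\le1$, then $R_T^+=1/2$ for all $T\ge4\lceil\sqrt{\tau_J}/\rho\rceil$.*

For bounded features this gives an area criterion. Since
$$H(a)=\max_{0\le j\le J}\Big[\tau_ja-\sum_{i\le j}(\tau_i-\tau_{i-1})\epsilon_i\Big],$$
a barrier exists for small $\rho$ exactly when
$$\sum_{i\le j}(\tau_i-\tau_{i-1})\,\epsilon_i<\tau_j^2/4\quad\text{for some }j.$$
Several levels can succeed together when each fails alone. An example is the profile $(\tau/2,\tau/8),(\tau,\tau/4)$.

For one level and general $p$, maximizing $a-a^\alpha/\tau$ shows that a barrier exists for small $\rho$ exactly when
$$\epsilon<(1-1/\alpha)\,(\tau/\alpha)^{1/(\alpha-1)}.\tag{6}$$
For $p=4$ this is $\epsilon<4\tau^2/27$. Suppose the features are whitened top principal components with directional fourth moments at most $3$. After rescaling, $\tau=3^{-1/2}$, and the condition is $\epsilon<4/81$, regardless of the number of components.

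### 4.3 More than Two Classes

Let the labels lie in a finite set $\mathcal Y\subset\mathbb R^c$ with pairwise distances at least $2$, such as one-hot vectors scaled by $\sqrt2$. Replace $m$ by $M=\mathbb E[XY^\top]$, measure drift in the Frobenius norm, and put
$$e(\tau)=\mathbb E\|Y\|^2-\sum_{\lambda_i\ge\tau}\|M^\top v_i\|^2/\lambda_i .$$
If some label $y$ has $\|v-y\|<1$, set $\psi(v)=y+\|v-y\|^{\alpha-1}(v-y)$. Otherwise set $\psi(v)=v$.

**Proposition 7.** *Take one level $(\tau,\epsilon)$ satisfying (6), and let $x_-<x_+$ be the nonnegative roots of $x^q=\epsilon+x^2/\tau$. Suppose $\rho<x_+-x_-$. For every $\eta>0$ there is an $r$, independent of $T$ and $\mathcal Y$, such that Algorithm 1 with $\theta=\tau$ and nearest-label prediction has error at most $x_-^q+\eta$ on every domain of an admissible sequence.*

## 5 Related Work

Imani et al. (2022) studied label alignment in learned representations. Imani et al. (2024) introduced the idea of penalizing the bottom singular directions of the target. Their penalty on such a direction is proportional to $\lambda_i$, whereas ours is $\theta-\lambda_i$. Their method has no relabeling step.

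Kumar et al. (2020) analyzed gradual self-training under a margin condition, small $W_\infty$ shifts and fixed class proportions. Their bound is exponential in $T$ and tight for their algorithm. With unlimited data, they show that the error does not grow for perfectly separated or isotropic Gaussian classes. They also stress that pseudo-labels must be sharpened, and Proposition 4 shows that one can sharpen too much. Wang et al. (2022) reduced the dependence on $T$ to linear. Recent bounds such as that of Huang et al. (2026) still sum the shifts along the path.

The closest work is that of Saberi et al. (2024). They use distributionally robust optimization over a known family of distributions, and obtain a bound independent of $T$ when a compatibility function contracts. They study this condition for Gaussian mixtures and for smooth expanding distributions, building on Wei et al. (2021). Our assumptions are not comparable with these: we ask for a better linear fit and much less about the drift. To our knowledge, no earlier result gives the exact minimax error or the exact boundary at which accumulation stops.

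Several ingredients are known. The vector $m$ consists of the degree-one Chow parameters (Chow, 1961), and Patrini et al. (2014) use it as a sufficient statistic for the labels. The floored inverse appears in the regularization method of Fuhry and Reichel (2012), and Lemma 1 is an optimal recovery bound in the spirit of Melkman and Micchelli (1979). Inequalities like (4) with $q=1$ are used for randomized online prediction (van der Hoeven, 2020). Contraction under repeated relabeling is familiar from Lloyd's algorithm (Lu and Zhou, 2016). What is new is the combination (5) and the proof that it is optimal among all learners.

## 6 Finite Samples

Now the learner has $n$ independent labeled points from $P_0$ and $n$ independent unlabeled points from each later domain. We run Algorithm 1 on the empirical distributions and measure its error on each observed batch. Throughout this section $p=\infty$ and the profile has one level. No spectral gap is assumed.

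**Theorem 8.** *Let $\gamma,\delta\in(0,1)$ and $\rho^2+4\tau\epsilon\le(1-\gamma)\tau^2$. Take $\theta=(1-\gamma^2/200)\tau$ and $r=\lceil64/\gamma^2\rceil$. There is a constant $C(\gamma)$ such that, if*
$$n\ge C(\gamma)\,\tau^{-2}\log\frac{2T}{\tau\delta},$$
*then on any admissible sequence, with probability at least $1-\delta$, every batch has error at most $a_-/2+\gamma\tau$. Here the error is averaged over the randomized predictions.*

**Theorem 9.** *Let $\tau\le1/6$, $\epsilon=0$, $\rho=\tau/2$ and $N=\lfloor\tau T/3\rfloor\ge1$. If $n\le(\log N)/(6\tau^2)$, then every learner has expected error at least $1/6$ at time $T$ on some admissible sequence in $\mathbb R^2$, even if it knows $P_0$.*

For these parameters and $T\ge\tau^{-2}$, the required batch size is therefore of order $\tau^{-2}\log T$.

## 7 Discussion and Limitations

Label alignment and discrete labels together allow a classifier to correct its own errors. For bounded features and profiles with $\sum_j\tau_j\le1/6$, we identified exactly when this correction keeps up with the drift, and what error remains.

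The required alignment is strong. Because $\epsilon$ includes everything that a linear predictor cannot explain, noisy tasks fall outside the stable regime. So does the rotated Gaussian example of Imani et al. (2024), where $\epsilon\ge1-2/\pi$. The lower bounds are worst-case statements, and they do not cover $W_\infty$ drift. For finite $p$ they need a slightly larger moment bound, and we have no finite-sample result. The floor is chosen from a known profile, and selecting it from data remains open. We have not run experiments.

## Appendices

Appendix A proves the results of Section 4. Appendix B proves those of Section 6.

## Appendix A. Proofs in Section 4

### A.1 The upper bound in Theorem 5

For every $x\ge0$ there is a floor $\theta(x)$ for which $\|\hat m-m\|\le x$ implies $L(w)\le A(x)$. If $A(x)=1$, take $\theta(x)=\infty$, that is, $w=0$. Otherwise $a=A(x)$ satisfies $H(a)=x^2$ and $a\ge\epsilon_1$. Let $j$ be the largest index with $\epsilon_j\le a$, and take $\theta(x)=\tau_j$. Since $e(\lambda)\le\epsilon_i$ for $\lambda\le\tau_i$, Lemma 1 gives
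$$L(w)\le\frac1{\tau_j}\Big(\sum_{i\le j}(\tau_i-\tau_{i-1})\epsilon_i+H(a)\Big)=a.$$

Modify Algorithm 1 to keep a bound $x$ on $\|\hat m-m_t\|$. Start with $x=0$, add $\rho$ at each new domain, and always use the floor $\theta(x)$. Skip a round unless $A(x)^{1/q}<x$. By Lemma 2, after each round we may replace $x$ by
$$B(x)=\min\{x,A(x)^{1/q}\}.$$

The map $B$ is continuous and nondecreasing, and its fixed points form $\mathcal D$. Hence its iterates decrease to $G(x)=\max(\mathcal D\cap[0,x])$. The function $G$ is right-continuous because $\mathcal D$ is closed.

Let $x_t^{(r)}$ be the bound after domain $t$. If $\limsup_rx_{t-1}^{(r)}\le D_{t-1}$, then $\limsup_rx_t^{(r)}\le G(D_{t-1}+\rho+\eta)$ for every $\eta>0$. Letting $\eta\downarrow0$ gives $\limsup_rx_t^{(r)}\le D_t$, and by induction this holds for all $t$. The final error is at most $A(x_T^{(r)})/2$. Letting $r\to\infty$ proves the bound. ∎

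### A.2 Two labelings of the same features

**Lemma 10.** *Let $\kappa\le1$, $0\le a\le1/2$ and $\sqrt{H(a)}\le D\le a^{1/q}$. Let $b_0,\dots,b_J$ be an orthonormal basis of $\mathbb R^{J+1}$. There are domains $P^\sigma(a,D)$, $\sigma=\pm1$, that satisfy the profile and the relaxed moment bound, have the same feature distribution, and have*
$$m=\sqrt{\tau_J}\,b_0+\sigma Db_1.$$
*The errors of any classifier on these two domains sum to at least $a$. If $D=0$, the two domains coincide.*

*Proof.* We first choose a positive semidefinite matrix $C$ on the span of $b_1,\dots,b_J$. If $a=0$ or $D^2>a\tau_J$, let $C=0$.

Otherwise, for $s\in[0,1]$ put $c_j=(1-s)\min(a,\epsilon_j)$ for $j\le J$, and $c_{J+1}=a$. Let $\nu_j=c_{j+1}-c_j\ge0$. Summation by parts gives
$$\sum_j\tau_j\nu_j=\sum_j(\tau_j-\tau_{j-1})(a-c_j).$$
This equals $H(a)$ at $s=0$ and $a\tau_J$ at $s=1$, so we can choose $s$ to make it $D^2$. Let $\Lambda=\operatorname{diag}(\tau_j)$ and $\mu=(\sqrt{\tau_j\nu_j})_j$. Since $\mu^\top\Lambda^{-1}\mu=a-c_1\le a$, the matrix $C=\Lambda-\mu\mu^\top/a$ is positive semidefinite. Rotate $\Lambda$, $\mu$ and $C$ together so that $\mu=Db_1$.

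Let $Z$ be the sum of orthonormal eigenvectors of $C$, each multiplied by the square root of its eigenvalue and by an independent fair sign. Then $\mathbb E[ZZ^\top]=C$ and $\|Z\|^2=\operatorname{tr}C\le\sum_j\tau_j$. With another independent fair sign $\xi$, define
$$(X,Y)=\begin{cases}\big(\xi\frac Da\,b_1,\ \sigma\xi\big)&\text{with probability }a,\\[4pt]\Big(\xi\frac{\sqrt{\tau_J}}{1-a}\,b_0+\frac Z{\sqrt{1-a}},\ \xi\Big)&\text{with probability }1-a.\end{cases}$$
The first group is omitted if $a=0$. The feature distribution does not depend on $\sigma$, the vector $m$ is as claimed, and the two labelings are opposite on the first group. If $D=0$, that group has $X=0$ and a fair label under both domains.

On the second group, $\|X\|^2\le4\tau_J+2\sum_j\tau_j\le\kappa$. For $p=\infty$, the first group has $\|X\|=D/a\le1$. For finite $p$, it contributes at most $a(D/a)^p\le1$ to each directional moment. This proves the moment bound.

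Finally,
$$S=\frac{\tau_J}{1-a}\,b_0b_0^\top+\Big(C+\frac{D^2}a\,b_1b_1^\top\Big).$$
The label has energy $1-a$ on $b_0$, whose eigenvalue is at least $\tau_J$. If $D^2>a\tau_J$, the remaining energy lies on $b_1$, whose eigenvalue exceeds $\tau_J$. If $a=0$, none remains. Otherwise the second block is $\Lambda$, and the label has energy $\nu_j$ on its eigenvalue $\tau_j$. Then $e(\tau_j)=c_j\le\epsilon_j$. ∎

**The lower bound in Theorem 5.** Since $H(1)\le\tau_J$, we have $A(\sqrt{\tau_J})=1$ and $[\sqrt{\tau_J},1]\subseteq\mathcal D$. Put
$$D_t'=\min(D_t,\sqrt{\tau_J}),\qquad a_t=\min\{A(D_t'),1/2\}.$$
Lemma 10 applies to $(a_t,D_t')$, because $D_t'\in\mathcal D$ and $D_t'\le1/2$. The two sequences $P^\sigma(a_t,D_t')$ satisfy (2) and give the learner identical input. On one of them the final error is at least $a_T/2$. It remains to note that $A(D_T')=A(D_T)$. ∎

### A.3 Proof of Theorem 6

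The sequence $D_t$ is nondecreasing and cannot cross a barrier. If $D_{t+2}>D_{t+1}$, then $D_{t+2}>D_t+\rho$, by the maximality of $D_{t+1}$. The sequence therefore becomes constant after finitely many steps. It can stop only at $1$ or at the left end of a barrier.

Suppose the first barrier starts at $x_*$. Then $D_t\le x_*$, with equality for large $t$. Continuity gives $A(x_*)=x_*^q$. If $\kappa\le1$, then $x_*^q\le x_*\le\sqrt{\tau_J}<1/2$. Both claims follow from Theorem 5.

Suppose there is no barrier. Then $D_{2i}\ge\min(1,i\rho)$, so $D'_{t_0}=\sqrt{\tau_J}$ at $t_0=2\lceil\sqrt{\tau_J}/\rho\rceil$. Follow $P^\sigma(a_t,D_t')$ until time $t_0$. At that time $a=1/2$ and $C=0$, so the two groups are symmetric.

We now exchange their roles. Let $Q^\sigma(a,D)$ be the image of $P^+(a,D)$ under the orthogonal map with $b_0\mapsto\sigma b_1$ and $b_1\mapsto b_0$ that fixes the other basis vectors. Its feature distribution does not depend on $\sigma$, and it has $m=Db_0+\sigma\sqrt{\tau_J}\,b_1$. At time $t_0$ it coincides with $P^\sigma$.

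Continue with $Q^\sigma(a_t,D_t')$ for $t=t_0-1,\dots,0$, and then keep the domain fixed. In the last domain, one group has $X=0$ and a fair label. On the other group, the labels are opposite for the two values of $\sigma$. The learner's input is independent of $\sigma$, so its average error is $1/2$. A coin flip attains $1/2$. ∎

### A.4 Proofs of Theorem 3 and Proposition 7

We first analyze the fixed floor $\theta=\tau$. Let $f(x)=(\epsilon+x^2/\tau)^{1/q}$, with fixed points $x_-<x_+$, and suppose $\rho<x_+-x_-$. The map $f$ is increasing, and its iterates from any point of $(x_-,x_+)$ decrease to $x_-$.

Choose $u\in(x_-,x_+-\rho)$, and choose $r$ so that $r$ iterations take $u+\rho$ below $u$. By (5) and induction, $\|\hat m-m_t\|\le u$ after every domain. Hence
$$L(w_t)\le f(u)^q\le u^q\quad\text{for all }t,\tag{7}$$
and $u$ can be arbitrarily close to $x_-$.

**Theorem 3.** Here $[0,1]\setminus\mathcal D=(a_-,a_+)$ if $\epsilon<\tau/4$, and this set is empty otherwise. It is a barrier exactly when $\rho^2+4\tau\epsilon<\tau^2$. Theorem 6 gives $R_\infty$, and (7) gives the claim about Algorithm 1.

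The upper bound also holds under $W_1$ drift, which implies (2). For the lower bounds we may assume $\epsilon>0$. Take $a(D)=\min(1/2,\epsilon+D^2/\tau)$ in Lemma 10, so that $C=(\tau-D^2/a(D))_+$. The domains $P^\sigma(a(D),D)$ and $Q^\sigma(a(D),D)$ have finitely many atoms, whose positions and masses are continuous in $D$. They therefore form continuous paths in $W_1$.

These paths are defined for $D\in[0,a_-]$ if $\epsilon<\tau/4$, and for $D\in[0,\sqrt\tau]$ if $\epsilon\ge\tau/4$. Traverse them in sufficiently small steps. The arguments above then give the lower bounds $a_-/2$ and $1/2$. ∎

**Proposition 7.** Lemma 1 holds after summing over the output coordinates. It remains to check Lemma 2.

We claim that $\|y'-\psi(v)\|\le\|y'-v\|^\alpha$ for every label $y'$. This is clear if all labels are at distance at least $1$ from $v$. Otherwise let $s=\|v-y\|<1$. The claim is an equality for $y'=y$. For $y'\ne y$, put $s'=\|v-y'\|\ge2-s$. Two applications of Bernoulli's inequality give
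$$s'^{\,\alpha}-s'\ge(\alpha-1)(s'-1)\ge(\alpha-1)(1-s)\ge s-s^\alpha=\|\psi(v)-v\|.$$
The triangle inequality proves the claim.

For a matrix $W$ with $\|W\|_F=1$, Minkowski's inequality in $L^{p/2}$ and (1) show that $\|W^\top X\|$ has $L^p$ norm at most $1$. Hölder's inequality then gives $\|\mathbb E[Xg^\top]\|_F\le(\mathbb E\|g\|^q)^{1/q}$. This proves Lemma 2, and hence (7). A nearest-label mistake has squared loss at least $1$, so the error is at most $u^q$. ∎

### A.5 Proof of Proposition 4

Let $\ell=1.01\tau$. For $a\in[\ell/100,1/2]$ and $k\in[-1/10,1]$, put $\nu=(\ell-a)_+$. Let $z=\zeta\sqrt{\nu/(1-a)}$, where $\xi,\zeta$ are independent fair signs. Set $Y=\xi$ and
$$X=(0,\xi)\ \text{ with probability }a,\qquad X=\big((\xi-kz)/2,\ z\big)\ \text{ otherwise.}$$
Then $\|X\|\le1$, $S_{11}\ge1/8$, $S_{22}\ge\ell$ and $|S_{12}|\le\ell/2$. Thus $S\succeq\tau I$, and the floor has no effect.

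A linear score has the form $g\xi+hz$ on the second group and $\pi\xi$ on the first, where $\pi=gk+h$. If the first group is labeled $\sigma\xi$, its squared loss is
$$(1-a)(g-1)^2+\nu h^2+a(\pi-\sigma)^2 .$$
If $\nu=0$, the minimizer fits these labels exactly. If $\nu>0$, it has
$$\pi=\frac{k+\sigma ac}{1+ac},\qquad c=\frac{k^2}{1-a}+\frac1\nu .$$
In the latter case the minimum loss is at most $4a\le4\ell$. Hence $|g-1|+|hz|\le4\sqrt\ell<1$, and the second group is classified correctly. Consequently, if $\nu=0$ or $k\le a/\nu$, least squares followed by $\operatorname{sign}$ reproduces the wrong labeling $\sigma=-1$, with all scores nonzero.

Start at $a=\ell/100$ and $k=-1/10$. There $ac<1/10$, so even the fit to the true labels has $\pi<0$ and produces the wrong labeling. Raise $k$ to $a/\nu=1/99$. Then raise $a$ to $1/2$, with $k=\min(1,a/\nu)$ and with $k=1$ once $\nu=0$.

By continuity and compactness, sufficiently small steps along this path satisfy (2) and change the sign of no score. The algorithm ends with error $a=1/2$.

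It remains to check alignment. Taking $g=1$ and $\sigma=1$ gives $e(\tau)\le(1-k)^2a\nu/(a+\nu)$. On the first leg this is at most $0.0121\ell$. On the second leg, with $x=a/\ell$, it vanishes for $x\ge1/2$ and otherwise equals $\ell x(1-2x)^2/(1-x)$. The maximum of this expression is $\ell(5\sqrt5-11)/2<\tau/10$. ∎

## Appendix B. Proofs in Section 6

We use the following matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1, applied to both signs). Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^2\preceq V$. For $s\ge\|V\|^{1/2}+b/3$,
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge s\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-s^2/2}{\|V\|+bs/3}\Big).\tag{8}$$
A tilde marks quantities of the empirical distribution of a batch, including its hidden labels.

**Lemma 11.** *Let $\|X\|\le1$, $\tau\le1$, $\bar e(\tau)\le\epsilon\le\tau/4$ and $\eta\in(0,1/2)$. If $n\ge C(\eta)\tau^{-2}\log(2/(\tau\delta))$, then with probability at least $1-\delta$,*
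$$\|\tilde m-m\|\le\eta\tau\qquad\text{and}\qquad\min_w\big[\tilde L(w)+\tilde\Omega_{(1-\eta)\tau}(w)\big]\le\epsilon+\eta\tau .$$

*Proof.* We use three events, each of probability at least $1-\delta/3$ when $C(\eta)$ is large. The first is $\|\tilde m-m\|\le\eta\tau$. It follows from $\mathbb E\|\tilde m-m\|\le n^{-1/2}$ and the bounded differences inequality.

Let $w=(S\vee\tau)^{-1}m$. By (3), $L(w)+\Omega_\tau(w)\le\epsilon$. Also $w^\top(S\vee\tau)w=1-\bar e(\tau)\le1$, so $\|w\|\le\tau^{-1/2}$. The variable $(Y-w^\top X)^2$ is at most $4/\tau$ and has mean at most $\tau/4$, so its variance is at most $1$. The scalar Bernstein inequality gives the second event, $\tilde L(w)\le L(w)+\eta\tau/2$.

For the penalty, fix a smooth compactly supported function $F$, depending only on $\eta$, such that
$$(1-\eta-s)_+\le F\big(1/(1+s)\big)^2\le(1-s)_+\quad\text{for all }s\ge0.$$
For symmetric matrices, $\|e^{i\omega U}-e^{i\omega U'}\|\le|\omega|\,\|U-U'\|$. Fourier inversion therefore gives $\|F(U)-F(U')\|\le K\|U-U'\|$ for some $K=K(\eta)\ge1$.

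Let $\beta=\eta\sqrt\tau/(8K)$ and
$$E=(S+\tau I)^{-1/2}(\tilde S-S)(S+\tau I)^{-1/2}.$$
Apply (8) with $b=1/(n\tau)$ and $V=S(S+\tau I)^{-1}/(n\tau)$. Here $\|V\|\le1/(n\tau)$. Since $\bar e(\tau)\le1/4$ forces $\|S\|\ge3\tau/4$, and $\operatorname{tr}S\le1$, we have $\operatorname{tr}V/\|V\|\le3/\tau$. This gives the third event, $\|E\|\le\beta$.

Put $U=\tau(S+\tau I)^{-1}$. Its empirical version is $\tilde U=U^{1/2}(I+E)^{-1}U^{1/2}$, so $\|\tilde U-U\|\le2\beta$. Therefore
$$\tilde\Omega_{(1-\eta)\tau}(w)\le\tau\|F(\tilde U)w\|^2\le\big(\sqrt{\Omega_\tau(w)}+2K\beta\big)^2\le\Omega_\tau(w)+\eta\tau/2,$$
where the last step uses $\Omega_\tau(w)\le\tau/4$. Adding the bound on $\tilde L(w)$ finishes the proof. ∎

**Proof of Theorem 8.** Apply Lemma 11 to all $T+1$ batches, with $\eta=\gamma^2/200$ and failure probability $\delta/(T+1)$. Lemmas 1 and 2 hold for every distribution, so they apply to the empirical ones.

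Measure $\epsilon$, $\rho$, $a_\pm$ and $\|\hat m-\tilde m_t\|$ in units of $\tau$. The hypothesis gives $(a_+-a_-)^2\ge\rho^2+\gamma$, and hence $a_+-a_-\ge\rho+\gamma/2$. The empirical drift is at most $\rho+2\eta\le\rho+\gamma/8$.

By (5), one round maps an error bound $x\le1$ to
$$f(x)=\epsilon+\eta+\frac{x^2}{1-\eta}\le x-(x-a_-)(a_+-x)+3\eta .$$
Let $u=a_-+\gamma/8$. On the interval $[u,a_+-\gamma/4]$ we have $f(x)\le x-\gamma^2/64$. Below $u$ we have $f(x)\le f(u)\le u$.

Suppose the error is at most $u$ after one batch. It is then at most $a_+-\gamma/4$ when the next batch arrives, and at most $u$ again after $r$ rounds. It starts at $0$, so this holds for all batches. By Lemma 1, the empirical loss of $w_t$ is at most $\tau f(u)\le\tau u$. The classification error is at most half of that. ∎

**Proof of Theorem 9.** For signs $s,\sigma$ and $z\in[0,1/2]$, we define a domain with $m=s(1/2,\sigma z)$.

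- If $z<\tau$, let $X=(\xi,\zeta)/2$ and $Y=s\xi$, where $\xi,\zeta$ are fair signs with $\mathbb E[\xi\zeta]=2\sigma z$.
- If $z\ge\tau$, let $\xi$ be a fair sign. With probability $z$, let $X=(0,\xi)$ and $Y=s\sigma\xi$. Otherwise let $X=(\xi/(2-2z),0)$ and $Y=s\xi$.

In both cases $\|X\|\le1$, $S\succeq\tau I$ and $Y$ is linear in $X$. Thus $e(\tau)=0$.

An *epoch* first raises $z$ from $0$ to $1/2$ in steps of $\tau/2$, with a shorter last step if needed. It then lowers $z$ along the same grid, with the two coordinates exchanged and $s$ replaced by $s\sigma$. The two descriptions agree at $z=1/2$. An epoch takes $2\lceil1/\tau\rceil\le3/\tau$ steps. It ends in its starting domain, except that the coordinates are exchanged and $s$ is multiplied by $\sigma$.

Starting from $s=1$, run $N$ epochs with independent fair signs $\sigma_1,\dots,\sigma_N$, and then keep the domain fixed. The final label is a known function of $X$ multiplied by $\prod_i\sigma_i$.

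The features in epoch $i$ depend on no sign other than $\sigma_i$. They depend on it only in the two domains with $z=\tau/2$. The Kullback–Leibler divergence between the two possible distributions of the epoch's data is therefore
$$2n\tau\log\frac{1+\tau}{1-\tau}\le6n\tau^2\le\log N .$$
The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) gives $\mathrm{TV}\le1-1/(2N)$. The signs remain independent given the data, so
$$\mathbb E\,\Big|\mathbb E\Big[\prod_i\sigma_i\,\Big|\,\text{data}\Big]\Big|=\mathrm{TV}^N\le e^{-1/2}.$$
The average error of any learner is at least $(1-e^{-1/2})/2>1/6$. ∎

**Bounded weights are not enough.** Use the second definition above for all $z\in[0,1/2]$. Every domain then has $Y=w^\top X$ with $\|w\|\le\sqrt5$, and the path is continuous in $W_1$. The features reveal nothing about $\sigma$, so one epoch forces error $1/2$ even with unlimited data. Only the alignment condition fails, while $0<z<\tau$.
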